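# On the Necessity of Oblivious Transfer for Two-Party Private Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties hold different attributes of the same individuals, and each requires differential privacy against the other. Oblivious transfer (OT) lets them match a trusted curator, which can save exponentially many samples. OT is known to be necessary for particular functionalities, such as XOR and the inner product. Haitner, Mazor, Silbak, Tsfadia and Yan asked for a general characterization.

We give one for statistical tasks, up to polynomial factors in the number of records. Assume that non-uniform infinitely-often OT does not exist. Consider a computationally private protocol on $n$ records, with $d$ bits per party in each record, a public $d$-bit output, constant $\varepsilon$, negligible $\delta$, and any number of rounds. We replace it by a possibly inefficient protocol with *pure statistical* privacy on $\mathrm{poly}(n,d)$ records. On i.i.d. records from *every* distribution, the two protocols have nearly the same output. This holds when $n,d$ do not depend on the security parameter $\kappa$. It also holds for $n,d\le\kappa^{o(1)}$ under subexponential security.

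We prove two further results for $n,d\le\mathrm{poly}(\kappa)$ and ordinary security. Under the same assumption, constant-round protocols for efficiently samplable and checkable tasks have a round-preserving simulation. Finally, any accurate computationally private protocol for a counting query of super-polynomial approximate $\gamma_2$ norm implies non-uniform OT for all large $\kappa$.

**Keywords:** differential privacy; vertically partitioned data; oblivious transfer

## 1 Introduction

Differential privacy [DMNS06] limits the effect of a single individual on what an observer sees. We study it for *vertically partitioned* data [DN04]. Individual $i$ has a record $(x_i,y_i)$, Alice holds $x=(x_1,\dots,x_n)$, and Bob holds $y=(y_1,\dots,y_n)$.

**Definition 1.1 (Two-party differential privacy, informal).** A protocol is $(\varepsilon,\delta)$-DP if, whenever $x$ and $x'$ differ in one entry, every test $D$ on Bob's view $V^B$ satisfies
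$$\Pr[D(V^B(x,y))=1]\le e^\varepsilon\Pr[D(V^B(x',y))=1]+\delta,$$
and likewise for Alice's view and the entries of $y$. It is $(\varepsilon,\delta)$-CDP, or *computationally* private, if this holds for all efficient tests.

The two notions differ in power. Using OT, the parties can securely evaluate any efficient centralized mechanism and obtain a CDP protocol [BNO08, MPRV09]. For the inner product this gives constant error, whereas DP protocols have error about $\sqrt n$ [MMP+10, HMST22].

Sometimes OT is also necessary. Non-trivial CDP protocols for XOR imply OT [GKM+16, HMSS19]. Haitner, Mazor, Silbak, Tsfadia and Yan [HMSTY25] proved the same for inner-product protocols with error $O(n^{1/6})$. These reductions rely on the algebra of the functionality, and [HMSTY25] name a characterization for general functionalities as the main remaining challenge.

**Question 1.2.** Without OT, how much can computational privacy gain over statistical privacy on an arbitrary task?

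### 1.1 Our Results

We answer this question, up to polynomial factors, for *statistical tasks*. Here the records are drawn independently from an unknown distribution $P$, and the set of acceptable outputs depends on $P$. Estimation, testing and learning all have this form. The cost of a protocol is the number of records it uses.

Throughout, OT means semi-honest OT whose parties are polynomial-size circuits, so it is non-uniform. We write io-OT for OT that works for infinitely many values of the security parameter $\kappa$. In this subsection $\varepsilon>0$ is constant and $\delta$ is negligible. The DP protocols that we construct need not be computationally efficient.

**Theorem 1.3 (Main result, informal).** Assume that io-OT does not exist. Let $\Pi$ be an $(\varepsilon,\delta)$-CDP protocol on $n$ records in $\{0,1\}^d\times\{0,1\}^d$, with a public $d$-bit output and any number of rounds. Suppose that either

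- $n$ and $d$ do not depend on $\kappa$, or
- $n,d\le\kappa^{o(1)}$, and privacy holds against circuits of size $2^{\kappa^{\Omega(1)}}$.

Then for every constant $\xi>0$ and all large $\kappa$ there is an $(\varepsilon,0)$-DP protocol on $\mathrm{poly}(n,d)$ records whose output, for every distribution of the records, is within statistical distance $\xi$ of the output of $\Pi$.

The degree of the polynomial is a universal constant. In particular, it does not depend on the running time of $\Pi$ or on its number of rounds.

**Corollary 1.4.** Fix a statistical task for each $d$. Suppose that for each $d$ a CDP protocol with a public $\mathrm{poly}(d)$-bit output solves it with probability $0.9$, using $\mathrm{poly}(d)$ records regardless of $\kappa$. Then either $(\varepsilon,0)$-DP protocols solve these tasks with probability $0.8$ from $\mathrm{poly}(d)$ records, or io-OT exists.

So take any statistical task that has an efficient centralized private algorithm but requires super-polynomially many records from DP protocols. To solve it as in Corollary 1.4, OT is sufficient and io-OT is necessary.

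The next two results allow $n$ and $d$ to be any polynomials in $\kappa$, and need only ordinary security.

**Theorem 1.5 (Constant rounds, informal).** Assume that io-OT does not exist, and let $r$ be a constant. Consider a task whose distributions can be sampled, and whose acceptable outputs can be recognized, by polynomial-size circuits. If an $r$-message CDP protocol solves it, then so does an $r$-message $(\varepsilon,0)$-DP protocol on polynomially many records, with an arbitrarily small constant loss in success probability.

The inner product is an instance of a *counting query* $\sum_i g(x_i,y_i)$. For $g$ with values in $[0,1]$, randomized response achieves error $\tau n+O(\Gamma_\tau(g)\sqrt n)$. Up to a constant factor, $\Gamma_\tau$ is the $\tau$-approximate $\gamma_2$ norm.

**Theorem 1.6 (Counting queries, informal).** Let $\tau>0$ be constant and let $\Gamma_\tau(g)$ be super-polynomial in $\kappa$. A CDP protocol with any number of rounds that estimates $\sum_i g(x_i,y_i)$ with expected error at most $\tau n/4$ on every input implies OT for all large $\kappa$.

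For example, let $x_i,y_i$ be subsets of a universe of size $d=\omega(\log^2\kappa)$. The intersection predicate has $\Gamma_{1/4}=2^{\Omega(\sqrt d)}$ [Raz03, She11]. Hence privately counting the individuals whose two sets intersect, with expected error $n/16$, implies OT.

**Comparison with [HMSTY25].** Our theorems do not subsume theirs. For the inner product, the gap between DP and CDP is only quadratic in the number of records, and our polynomial loss hides such a gap. Their reduction is also uniform and black-box, gives OT for all large $\kappa$, and tolerates $\delta=1/(3n)$. Our gain is generality: Theorem 1.3 makes no assumption about what the protocol computes.

### 1.2 Open Questions

We do not know whether Theorem 1.3 holds for $n,d\le\mathrm{poly}(\kappa)$ under ordinary security, or with uniform OT for all large $\kappa$ in place of io-OT. Our exponent is large, and the inner product shows that it cannot be less than two for protocols that may use OT. It would also be interesting to treat worst-case functionalities that cannot be estimated from a subsample.

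### 1.3 Paper Organization

Section 2 outlines the proofs, Section 3 reviews related work, and Section 4 collects definitions and tools. Section 5 derives the main theorem from a lemma that is proved in Section 6. Sections 7 and 8 prove Theorems 1.5 and 1.6. The appendices contain the deferred proofs.

## 2 Proof Overview

A CDP protocol $\Pi$ and a public *reference* distribution $Q$ define a local randomizer for Alice. Given her half $x$ of one record, she simulates $\Pi$ by herself, with $(x,0^d)$ in a random position and samples from $Q$ elsewhere. She outputs Bob's simulated view. This is only computationally private, but the dense model theorem replaces it by a statistically private randomizer $L_A$. Define $L_B$ symmetrically.

Call $P$ *locally close* to $Q$ if each of $(L_A(x),y)$ and $(x,L_B(y))$ has nearly the same distribution under $P$ as under $Q$. This can happen even when $P$ and $Q$ have disjoint supports. Our main lemma says that, without io-OT, $\Pi$ has nearly the same output on locally close distributions.

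### 2.1 Hiding One Record

Suppose that Bob notices when one record is drawn from $P$ and all others from $Q$. As in [HMSTY25], we aim for a channel with hidden erasures.

Alice encodes a bit by drawing this record from $P$ or from $Q$, and sends Bob his half. Bob runs $\Pi$ either with that half or with $0^d$. In the first case he gets a faint signal about the bit. In the second case he sees essentially $(L_A(x),y)$, so the bit is erased. Privacy partly hides his choice from Alice, and this is enough for OT.

### 2.2 From One Record to All Records

A hybrid argument over the records fails. In an intermediate hybrid the protocol may already have learned $P$, whereas $L_A$ and $L_B$ must not depend on $P$.

We double the number of records instead. Suppose that neither party notices a switch from $Q$ to $P$ on a block $J_1$, or on a block $J_2$, but Bob notices a switch on both. Let Alice sample block $J_1$, from $P$ or $Q$ according to a bit $a$. Let Bob sample block $J_2$ according to a bit $b$. Each sends the other its halves, and they run $\Pi$.

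A party whose bit is $0$ learns nothing, and when $b=1$ Bob learns $a$. This is a secure protocol for AND, which implies OT [Kil91].

We measure hiding by the number of independent executions needed to notice a switch. Each doubling loses a constant factor in this number, so $\log n$ doublings lose $\mathrm{poly}(n)$. The honest parties at each level run the distinguisher of the level above. This is why we obtain only io-OT, and why we need a high level of security when $n$ grows.

### 2.3 The Simulation

The parties look for a reference $Q$ to which the true distribution is locally close. They exchange randomized records, privately select a test that $Q$ fails, and update $Q$ by multiplicative weights. When no test fails, they run $\Pi$ on synthetic records from $Q$. Local closeness involves too many tests to check from few samples, but a minimax argument shows that $2^{\mathrm{poly}(n,d)}$ of them suffice.

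For constant-round protocols, we replace doubling by induction on the messages. The distinguishers are then nested only a constant number of times.

## 3 Related Works

**Two-party CDP.** Computational privacy was defined in [BNO08, MPRV09]. In addition to the implications to OT mentioned above, [HMST22] derive key agreement from non-trivial inner-product protocols. Black-box limitations are known for random oracles [HOZ16] and for key agreement [KMS14]. Haitner et al. [HNO+20] prove a dichotomy for single-bit protocols whose conclusion is infinitely-often key agreement. We borrow from them the idea of letting honest parties run an attacker. For the centralized model, see [GKY11, GIK+23].

**Private statistics.** Kasiviswanathan et al. [KLN+11] characterize locally private learning up to polynomial factors, which is the resolution we adopt. Sharp rates on vertically partitioned data are known for specific problems, such as regression [ACC26]. Our simulators use private multiplicative weights [HR10, HLM12] and private hypothesis selection [BKSW19].

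**Related techniques.** The doubling step is a computational counterpart of the cut-and-paste inequalities for Hellinger distance [BJKS04, Jay09]. Those inequalities are used to pass from one sample to many in information-theoretic lower bounds [BGM+16, AFN+26]. Lemma 4.6 is in the spirit of the regularity lemma of [TTV09].

## 4 Preliminaries

### 4.1 Distributions and Circuits

We write $\mathrm{SD}$ for statistical distance and $P(f)$ for the expectation of $f$ under $P$. For a family $\mathcal F$ of functions, let $\|P-Q\|_{\mathcal F}=\sup_{f\in\mathcal F}|P(f)-Q(f)|$. For random variables $U$ and $V$:

- $U\approx^s_\eta V$ means that no circuit of size $s$ distinguishes them with advantage more than $\eta$.
- $U\preceq^s_{M,\eta}V$ means that $\Pr[D(U)=1]\le M\Pr[D(V)=1]+\eta$ for all circuits $D$ of size $s$.

Hard-wiring inputs and negating the output do not increase size. Both relations are therefore preserved by taking mixtures and by appending independent variables, even ones that cannot be sampled efficiently. In particular, hybrid arguments lose nothing in size. The next fact follows from Chebyshev's inequality.

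**Fact 4.1.** Suppose that a circuit of size $s$ distinguishes two distributions with advantage at least $\nu$. Then a circuit of size $\mathrm{poly}(s,1/\nu,1/\beta)$ identifies the distribution from $\lceil1/(\beta\nu^2)\rceil$ independent samples, with error at most $\beta$.

### 4.2 Protocols and Privacy

Records lie in $\Omega=\{0,1\}^d\times\{0,1\}^d$. A party's *view* consists of its input, its coins and the messages it receives. The *size* of a protocol is the total size of the circuits that implement it. Its output is *public* if both parties always output the same string. We write $\Pi[P]$ for the output of $\Pi$ on independent records from $P$.

**Definition 4.2.** A protocol is $(\varepsilon,\delta,s)$-*private* if $V^B(x,y)\preceq^s_{e^\varepsilon,\delta}V^B(x',y)$ whenever $x,x'$ differ in at most one entry, and symmetrically for Alice's view. It is $\varepsilon$-DP if this holds with $\delta=0$ and $s=\infty$. A polynomial-size ensemble of protocols is $(\varepsilon,\delta)$-CDP if, for every polynomial $s$, it is $(\varepsilon,\delta,s(\kappa))$-private for all large $\kappa$.

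Throughout, $n$ and $\varepsilon$ refer to the given protocol. The parameters $\varepsilon_0,\xi\in(0,1]$ are the privacy and the error of the simulation. We set
$$K=\frac{2ne^\varepsilon}{\varepsilon_0\xi}.$$

An $\varepsilon_0$-*local randomizer* is a randomized map $L$ on $\{0,1\}^d$ such that $\Pr[L(u)=v]\le e^{\varepsilon_0}\Pr[L(u')=v]$ for all $u,u',v$. If $L$ belongs to Alice, $\Delta_L(P,Q)$ is the statistical distance between the distributions of $(L(x),y)$ under $(x,y)\sim P$ and under $(x,y)\sim Q$. If $L$ belongs to Bob, we use $(x,L(y))$ instead.

**Fact 4.3 (Exponential mechanism [MT07]).** Suppose that each of $k$ candidates has a score that changes by at most $1/N$ when one input entry changes. There is an $\varepsilon_0$-DP algorithm that, with probability at least $1-p$, selects a candidate whose score is within $2\ln(k/p)/(\varepsilon_0N)$ of the maximum.

### 4.3 Useful Claims

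The following form of the dense model theorem is known [RTTV08, Imp09, MPRV09]. Appendix B includes a proof.

**Lemma 4.4.** Let $M\ge1$ and $\eta\in(0,1)$. Suppose that $U\preceq^{s'}_{M,\eta}V$ for a large enough $s'=\mathrm{poly}(s,M/\eta)$. Then there is a distribution $W$ such that $W\le M\cdot V$ pointwise and $U\approx^s_{2\eta}W$.

Fix a protocol $\Pi$ on $n$ records and a circuit that samples a distribution $Q$. For $j\in[n]$ and $u\in\{0,1\}^d$, define $U_j(u)$ as follows. Let record $j$ be $(u,0^d)$, draw the other records from $Q$, and run $\Pi$. Output Bob's view together with the sampling coins.

**Lemma 4.5.** Let $\gamma\in(0,1)$, and let $\Pi$ be $(\varepsilon,\gamma,s')$-private for a large enough $s'=\mathrm{poly}(s,e^\varepsilon/\gamma)$. Alice has an $\varepsilon_0$-local randomizer $L$ such that, whenever $\Delta_L(P,P')\le\gamma/(2K)$, every $j$ satisfies
$$(U_j(x),y)_{(x,y)\sim P}\ \approx^s_{5\gamma}\ (U_j(x),y)_{(x,y)\sim P'}.$$
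The symmetric statement holds for Bob.

*Proof.* Privacy gives $U_j(u)\preceq^{s'}_{e^\varepsilon,\gamma}U_j(0^d)$. By Lemma 4.4, there are distributions $W_j(u)\le e^\varepsilon U_j(0^d)$ with $W_j(u)\approx^s_{2\gamma}U_j(u)$. Put $\rho=\varepsilon_0/(2e^\varepsilon)$ and define the mixture
$$L_j(u)=(1-\rho)U_j(0^d)+\rho W_j(u).$$
Let $L(u)=(j,L_j(u))$ for a uniform $j$. The density of $L_j(u)$ relative to $U_j(0^d)$ lies in $[1-\rho,\,1-\rho+\varepsilon_0/2]$. Since $\rho\le1/2$, the map $L$ is an $\varepsilon_0$-local randomizer.

The $y$-marginals of $P$ and $P'$ are within distance $\Delta_{L_j}(P,P')$. The triangle inequality thus gives
$$\rho\,\Delta_{W_j}(P,P')\le2\Delta_{L_j}(P,P')\le2n\Delta_L(P,P')\le\rho\gamma.$$
Replacing $W_j$ by $U_j$ on both sides costs a further $4\gamma$. ∎

The next lemma, proved in Appendix B, reduces the number of tests that the simulator must check.

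**Lemma 4.6.** Let $\Phi$ be a finite family of functions $\Omega\to[-1,1]$, and let $\mathcal G=-\mathcal G$ be a compact convex family of functions on $\Omega$. For every distribution $Q$ and $\tau\in(0,1)$ there is $\mathcal G'\subseteq\mathcal G$, with $\log|\mathcal G'|=O(d\log(2|\Phi|)/\tau^2)$, that has the following property. If $P(g)-Q(g)\le\tau$ for all $g\in\mathcal G'$, then some distribution $\widetilde P$ satisfies
$$\|P-\widetilde P\|_\Phi+\|\widetilde P-Q\|_{\mathcal G}\le3\tau.$$

### 4.4 Oblivious Transfer and Its Weak Forms

In the protocols below, a sender holds a bit $a$, and a receiver holds a bit $b$ and outputs a bit $o$. Their views are $V^S(a,b)$ and $V^R(a,b)$. For $\sigma\in(0,1]$ and $M\ge1$, fix
$$\beta=10^{-5},\qquad \eta(\sigma,M)=\frac{\sigma^4}{10^{16}M}.$$

**Definition 4.7.** We use three types of protocol, each secure *against size $s$*.

A *weak erasure protocol* satisfies:

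1. If $b=1$, then $o=a$ with probability at least $0.999$.
2. $V^R(0,0)\approx^s_{0.01}V^R(1,0)$.
3. $V^S(a,0)\approx^s_{0.01}V^S(a,1)$ for both values of $a$.

A $(\sigma,M)$-*faint erasure protocol* satisfies, for $\eta=\eta(\sigma,M)$:

- (F1) $\Pr[o=1\mid a=1,b=1]-\Pr[o=1\mid a=0,b=1]\ge\sigma$.
- (F2) $V^R(0,0)\approx^s_\eta V^R(1,0)$.
- (F3) $V^S(a,1)\preceq^s_{M,\eta}V^S(a,0)$ for both values of $a$.

A *weak AND protocol* satisfies:

- (A1) If $b=1$, then $o=a$ with probability at least $1-\beta$.
- (A2) $V^R(0,0)\approx^s_\beta V^R(1,0)$.
- (A3) $V^S(0,0)\approx^s_\beta V^S(0,1)$.

Run a weak erasure protocol on uniform inputs, and read $b=0$ as an erasure. This gives a computational weak erasure channel with error $\alpha=0.001$ and leakages $p=q=0.01$. Such a channel implies OT whenever $44(\alpha+p)\le1-q$ [Wul07, Wul09]; see the statement in [HMSTY25, Section 4]. The reduction is black-box and treats each security parameter separately, so it yields the following.

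**Theorem 4.8 ([Wul07, Wul09]).** Suppose that for every $\kappa$ in an infinite set $I$ there is a weak erasure protocol of size $\mathrm{poly}(\kappa)$ against size $\kappa^{\omega(1)}$. Then there is an OT protocol that is correct and secure on $I$.

The next lemma is proved in Appendix A.

**Lemma 4.9.** Consider a protocol of size at most $\lambda$ that is either a weak AND protocol or a $(\sigma,M)$-faint erasure protocol with $M/\sigma\le\lambda$, against a large enough size $\mathrm{poly}(s,\lambda)$. Then there is a weak erasure protocol of size $\mathrm{poly}(\lambda)$ against size $s$.

**Corollary 4.10.** If io-OT does not exist, there is a constant $c_0$ such that the following holds for all $\lambda\ge2$. No protocol of size at most $\lambda$ is a weak AND protocol, or a $(\sigma,M)$-faint erasure protocol with $M/\sigma\le\lambda$, against size $\lambda^{c_0}$.

*Proof.* Suppose that for every $k$ there is some $\lambda_k\ge k$ and a weak erasure protocol of size at most $\lambda_k$ against size $\lambda_k^k$. Then Theorem 4.8 gives OT on the set $\{\lambda_k\}$. So for some $k$ there is no such protocol for any $\lambda\ge k$. Increasing the exponent covers the values $2\le\lambda<k$. Now apply Lemma 4.9. ∎

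## 5 Simulating CDP Protocols

**Theorem 5.1 (Formal version of Theorem 1.3).** There is a universal constant $C$ such that, if io-OT does not exist, the following holds for some constant $c$. Let $\Pi$ be a protocol of size $S$ on $n$ records in $\Omega$, with a public output of at most $d$ bits. Suppose that $\Pi$ is $(\varepsilon,\delta,s^*)$-private for
$$\delta\le K^{-C},\qquad s^*=(2^dSK)^{(2n)^c}.$$
Then there is an $\varepsilon_0$-DP protocol $\Pi'$ on at most $d^3K^C$ records, with a public output, such that $\mathrm{SD}(\Pi'[P],\Pi[P])\le\xi$ for every distribution $P$ on $\Omega$.

If $n,d,K$ are constant, then $s^*=\mathrm{poly}(\kappa)$. If they are $\kappa^{o(1)}$, then $s^*=2^{\kappa^{o(1)}}$. This gives both cases of Theorem 1.3. For Corollary 1.4, pad the records to the length of the output and choose a large enough $\kappa$ for each $d$.

The proof rests on the following lemma, which is proved in Section 6.

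**Lemma 5.2.** There is a universal constant $C_1\ge10$ such that the following holds under the hypotheses of Theorem 5.1, for $C\ge C_1$ and large enough $c$. Let $\gamma=K^{-C_1}$. For every distribution $Q$, Alice and Bob have $\varepsilon_0$-local randomizers $L_A^Q,L_B^Q$ such that every $P$ satisfies
$$\Delta_{L_A^Q}(P,Q)+\Delta_{L_B^Q}(P,Q)\le\frac{\gamma}{8K}\quad\Longrightarrow\quad\mathrm{SD}(\Pi[P],\Pi[Q])\le\frac\xi2.$$

### 5.1 Proof of Theorem 5.1

Put $\tau=\gamma/(24K)$.

**Tests that determine the output.** Let $p(z\mid w)$ be the probability that $\Pi$ outputs $z$ on the dataset $w\in\Omega^n$. Let $w^{j,\omega}$ be $w$ with record $j$ replaced by $\omega$. Let $\Phi$ consist of the functions
$$\phi_{w,j,z}(\omega)=\min\left\{1,\frac{p(z\mid w^{j,\omega})}{e^{2\varepsilon}p(z\mid w)}\right\},$$
taken to be $0$ when the denominator vanishes. Then $\log|\Phi|=O(nd)$.

**Claim 5.3.** If $\|P-\widetilde P\|_\Phi\le3\tau$, then $\mathrm{SD}(\Pi[P],\Pi[\widetilde P])\le\xi/4$.

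*Proof.* Both parties know the output, and every set of outputs has a circuit of size $2^{O(d)}$. Applying privacy once for each half of record $j$ gives
$$\sum_z\left|p(z\mid w^{j,\omega})-e^{2\varepsilon}p(z\mid w)\phi_{w,j,z}(\omega)\right|=\sum_z\left(p(z\mid w^{j,\omega})-e^{2\varepsilon}p(z\mid w)\right)_+\le2e^\varepsilon\delta.$$
Hence, with the other records fixed, switching record $j$ from $P$ to $\widetilde P$ moves the output by at most $3\tau e^{2\varepsilon}+4e^\varepsilon\delta$. Summing over $j$ gives at most $3K\gamma\le\xi/4$. ∎

**Tests that the parties can run.** Fix a reference $Q$. A *test for Bob* is a function
$$g(x,y)=\mathrm E[h(L_A^Q(x),y)],$$
where $h$ takes values in $[-\frac12,\frac12]$. A test for Alice is defined symmetrically. Let $\mathcal G$ consist of all sums of one test of each kind. This family is compact, convex and symmetric, and
$$\|P-Q\|_{\mathcal G}=\Delta_{L_A^Q}(P,Q)+\Delta_{L_B^Q}(P,Q).$$
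Take $\mathcal G'$ from Lemma 4.6 and split each of its members into its two summands. This gives each party a list of $2^{O(nd^2/\tau^2)}$ tests, which depends on $Q$.

**Protocol 5.4 ($\Pi'$).** Start with $Q$ uniform on $\Omega$. Repeat at most $T=\lceil64d/\tau^2\rceil$ times:

1. For each record $(x,y)$ in a fresh batch of $N_0$ records, Alice sends $L_A^Q(x)$.
2. Bob scores each test $g$ on his list by the batch average of the corresponding $h$, minus $Q(g)$. He gives an extra candidate $\bot$ the score $\tau/4$. He selects a candidate using Fact 4.3 and announces it.
3. The parties repeat Steps 1 and 2 on another fresh batch, with their roles exchanged.
4. If both announced $\bot$, they leave the loop. Otherwise they take the first announced test $g$ and replace $Q$ by the distribution proportional to $Q\cdot e^{\tau g/2}$.

Finally, Alice samples from $\Pi[Q]$ by herself and announces the result.

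**Privacy.** Given the earlier messages, each entry of a party affects only one of that party's messages. It does so through an $\varepsilon_0$-local randomizer or through the exponential mechanism. So $\Pi'$ is $\varepsilon_0$-DP.

**Accuracy.** The expected score of $g$ is $P(g)-Q(g)$. Take
$$N_0=O\left(\frac{nd^2/\tau^2+\log(T/\xi)}{\varepsilon_0\tau^2}\right).$$
By Hoeffding's inequality and Fact 4.3, except with probability $\xi/4$, every announced candidate has expected score within $\tau/8$ of the best available one. Assume that this happens.

An announced test then has $P(g)-Q(g)\ge\tau/8$. By Hoeffding's lemma, the update changes $\mathrm{KL}(P\|Q)$ by
$$-\frac\tau2P(g)+\ln Q(e^{\tau g/2})\le-\frac{\tau^2}{16}+\frac{\tau^2}{32}=-\frac{\tau^2}{32}.$$
The divergence is initially less than $2d$, so the loop ends with two announcements of $\bot$.

At that point every listed test has expected score at most $3\tau/8$. Thus $P(g)-Q(g)\le\tau$ for all $g\in\mathcal G'$. Let $\widetilde P$ be given by Lemma 4.6. Claim 5.3 applies to $P$ and $\widetilde P$, and Lemma 5.2 applies to $\widetilde P$ and $Q$. Therefore $\mathrm{SD}(\Pi[P],\Pi[Q])\le3\xi/4$, and the total error is at most $\xi$.

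The protocol uses $2TN_0\le d^3K^C$ records for a large enough universal $C$. ∎

### 5.2 Example: Parities with Split Features

Let $P_{u,w}$ be uniform on the records with $\langle u,x\rangle=\langle w,y\rangle \bmod 2$, where the last bit of $w$ is $1$. The last bit of $y$ is then a parity label of features held by both parties. The task is to output $(u,w)$. For constant $\varepsilon$, OT and the learner of [KLN+11] solve it from $O(d)$ records.

Let $Q$ be uniform, so that $P_{u,w}-Q=Q\cdot(-1)^{\langle u,x\rangle+\langle w,y\rangle}$. For a $1$-local randomizer $L$ of Alice, put $f_v(x)=\Pr[L(x)=v]$. Then $\Delta_L(P_{u,w},Q)=\frac12\sum_v|\widehat{f_v}(u)|$. Since $f_v\le e\cdot f_v(0^d)$, Parseval's identity bounds the average over $u$ by $O(2^{-d/2})$. The same bound holds for Bob.

By Lemma 5.2, unless $n\ge2^{\Omega(d)}$, the output on most $P_{u,w}$ is close to the single distribution $\Pi[Q]$. So without io-OT, a protocol as in Theorem 1.3 needs $2^{\Omega(d)}$ records.

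## 6 From One Record to the Whole Dataset (Proof of Lemma 5.2)

**Rounding.** Round $P$ and $Q$, each within distance $\gamma/(8K)$, to distributions that circuits of size $\mathrm{poly}(2^d,K)$ sample exactly. The randomizers will depend only on the rounded $Q$. Rounding moves the two outputs by at most $2n\gamma/(8K)\le\xi/4$ in total.

From now on $P$ and $Q$ denote the rounded distributions. Each of the two distances $\Delta$ is at most $\gamma/(2K)$, and we must show that $\mathrm{SD}(\Pi[P],\Pi[Q])\le\xi/4$.

**Definition 6.1.** For $J\subseteq[n]$, consider two experiments. In both, the records outside $J$ are drawn from $Q$. The records in $J$ are drawn from $P$ in one experiment and from $Q$ in the other. A party's *$J$-view* is its view in $\Pi$ together with the coins that sampled the records outside $J$.

The set $J$ is $(m,s)$-*hidden* if, for each party, $m$ independent copies of its $J$-view are $\approx^s_\beta$ in the two experiments.

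**Parameters.** Let $\ell=\lceil\log_2n\rceil$, and set
$$m_\ell=\left\lceil\frac{16}{\beta\xi^2}\right\rceil,\qquad m_{i-1}=\frac4{\beta^3}\,m_i,\qquad\sigma=\frac\beta{m_0}.$$
Since $m_0\le K^{O(1)}$, a universal choice of $C_1$ ensures that $5\gamma\le\eta(\sigma,e^\varepsilon)$.

Let $s_\ell=(2^dSK)^{O(1)}$ exceed $1/\gamma$, the size of $m_0$ executions of $\Pi$ including the sampling, and the size needed to apply Fact 4.1 to any test of the output with $\nu=\xi/4$. Set $s_{i-1}=s_i^{c_1}$ for $i=\ell,\dots,-1$.

The protocols built below from a distinguisher of size $s_i$ have size $s_i^{O(1)}$. We choose the constant $c_1$ so that $s_{i-1}$ exceeds the resulting polynomial bounds in Fact 4.1, Lemma 4.5 and Corollary 4.10. For large enough $c$ we have $s_{-2}=s_\ell^{c_1^{\ell+2}}\le s^*$.

Let $L_A^Q$ and $L_B^Q$ be the randomizers of Lemma 4.5 for $s=s_{-1}$.

### 6.1 A Single Record Is Hidden

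**Claim 6.2.** Every singleton $\{j\}$ is $(m_0,s_0)$-hidden.

*Proof.* By symmetry, suppose that the condition fails for Bob. A hybrid argument gives a circuit $D$ of size $s_0$ on one copy of his $\{j\}$-view, whose acceptance probability is larger by at least $\sigma$ when record $j$ is drawn from $P$. Consider the following protocol, with Alice as the sender.

1. Alice draws $(x_j,v)$ from $P$ if $a=1$ and from $Q$ if $a=0$. She sends $v$.
2. Bob draws the other records from $Q$ and sends the sampling coins. He sets $y_j=v$ if $b=1$ and $y_j=0^d$ if $b=0$.
3. They run $\Pi$, and Bob outputs the value of $D$ on his $\{j\}$-view.

Property (F1) holds by the choice of $D$. When $b=0$, Bob's view is $(U_j(x_j),v)$, so Lemma 4.5 gives (F2) with error $5\gamma$. Once all sampling coins are fixed, $b$ affects only one entry of Bob's input to $\Pi$. Privacy thus gives (F3) with $M=e^\varepsilon$ and error $\delta\le\gamma$.

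This is a $(\sigma,e^\varepsilon)$-faint erasure protocol against size $s_{-1}$, contradicting Corollary 4.10. ∎

### 6.2 The Union of Two Hidden Sets Is Hidden

**Claim 6.3.** Let $1\le i\le\ell$. If $J_1$ and $J_2$ are disjoint and $(m_{i-1},s_{i-1})$-hidden, then $J=J_1\cup J_2$ is $(m_i,s_i)$-hidden.

*Proof.* By symmetry, suppose that a circuit $D$ of size $s_i$ violates the condition for Bob. In experiment $(a,b)$, the records in $J_1$ come from $P$ if $a=1$, those in $J_2$ come from $P$ if $b=1$, and all remaining records come from $Q$. Let $p_{ab}$ be the probability that $D$ accepts $m_i$ copies of Bob's $J$-view in this experiment. Then $|p_{11}-p_{00}|>\beta$.

The $J$-view is part of the $J_2$-view. If $|p_{01}-p_{00}|\ge\beta/2$, then Fact 4.1 distinguishes $m_{i-1}$ copies of Bob's $J_2$-view with advantage $1-2\beta$. This is impossible because $J_2$ is hidden. Hence
$$|p_{11}-p_{01}|>\beta/2.$$

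Now let Alice hold $a$ and Bob hold $b$. They repeat the following $m_{i-1}$ times, independently.

1. Alice draws the records in $J_1$ from $P$ if $a=1$ and from $Q$ otherwise. She sends Bob his halves.
2. Bob draws the records in $J_2$ from $P$ if $b=1$ and from $Q$ otherwise. He sends Alice her halves.
3. Bob draws the records outside $J$ from $Q$ and sends the sampling coins.
4. They run $\Pi$.

If $b=1$, Bob applies $D$ to $4/\beta^3$ groups of $m_i$ executions. By Fact 4.1 he recovers $a$ with error at most $\beta$. This is (A1).

If $b=0$, all records outside $J_1$ come from $Q$, and Bob knows their sampling coins. His entire view consists of $m_{i-1}$ copies of his $J_1$-view. Since $J_1$ is hidden, (A2) holds.

Likewise, if $a=0$, Alice's entire view consists of $m_{i-1}$ copies of her $J_2$-view. This gives (A3).

We have a weak AND protocol against size $s_{i-1}$, contradicting Corollary 4.10. ∎

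### 6.3 Completing the Proof

The empty set is hidden for all parameters. By Claims 6.2 and 6.3 and induction, every set of size at most $2^i$ is $(m_i,s_i)$-hidden. In particular, $[n]$ is $(m_\ell,s_\ell)$-hidden.

If $\mathrm{SD}(\Pi[P],\Pi[Q])>\xi/4$, then some test of the output has that advantage. By Fact 4.1, a circuit of size $s_\ell$ distinguishes $m_\ell$ copies of a party's view with advantage $1-2\beta>\beta$, a contradiction. ∎

## 7 Constant-Round Protocols

In this section the parties alternate, and the receiver of the last message produces the output. The output need not be public.

**Theorem 7.1 (Formal version of Theorem 1.5).** Assume that io-OT does not exist, and fix $r$. Let $\Pi$ be an $r$-message $(\varepsilon,\delta)$-CDP protocol, with $d,K\le\mathrm{poly}(\kappa)$ and negligible $\delta$. Let $\mathcal P=\mathcal P_\kappa$ be a set of distributions on $\Omega$, each with a set $\mathrm{Sol}(P)$ of acceptable outputs. Suppose that circuits of a fixed polynomial size sample each $P\in\mathcal P$ and decide each $\mathrm{Sol}(P)$.

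Then for all large $\kappa$ there is an $r$-message $\varepsilon_0$-DP protocol $\Pi'$ on $K^{O(4^r)}\log(2|\mathcal P|)$ records such that every $P\in\mathcal P$ satisfies
$$\Pr[\Pi'[P]\in\mathrm{Sol}(P)]\ge\Pr[\Pi[P]\in\mathrm{Sol}(P)]-\xi.$$

The bound on the samplers implies that $\log|\mathcal P|\le\mathrm{poly}(\kappa)$.

*Proof.* Let $\Pi^t$ be $\Pi$ truncated after $t$ messages. Call the receiver of message $t$ *party $t$*, and call the first sender *party $0$*. Thus party $t-1$ sends message $t$. Set
$$\eta_r=\frac\xi2,\qquad\eta_{t-1}=\frac{\eta(\eta_t/n,\,e^{3\varepsilon})}{5e^{2\varepsilon}},\qquad\gamma=\eta_0,\qquad\mu=\frac\gamma{4K}.$$
Then $1/\mu\le K^{O(4^r)}$, and $\delta\le\gamma$ for large $\kappa$.

Let $s_r$ be a polynomial that exceeds the sum of $1/\gamma$ and the sizes of $\Pi$, of $n$ samplers, and of a circuit for $\mathrm{Sol}(P)$. Let $s_{t-1}=s_t^{c_1}$ for a large enough constant $c_1$. All these sizes are polynomial because $r$ is constant.

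**The protocol.** Put $\mathcal V_{-1}=\mathcal P$. Stage $t=0,\dots,r$ uses a fresh batch of records and proceeds as follows.

1. If $t\ge1$, let $L_t$ be the randomizer of party $t-1$ from Lemma 4.5, for $\Pi^t$, the reference $Q_{t-1}$ and $s=s_0$. Party $t-1$ sends $Q_{t-1}$, together with the result of applying $L_t$ to each of its entries in the batch. If $t=0$, nothing is sent, and $L_0$ is a constant map on the other party's entry.
2. Party $t$ privately selects $Q_t\in\mathcal V_{t-1}$, aiming for $\Delta_{L_t}(P,Q_t)\le\mu$.
3. Define $\mathcal V_t=\{P'\in\mathcal V_{t-1}:\Delta_{L_t}(P',Q_t)\le\mu\}$.

Finally, party $r$ outputs a sample from $\Pi[Q_r]$.

To implement Step 2, take for each pair in $\mathcal P$ an event that attains their distance $\Delta_{L_t}$. Score a candidate by minus the largest difference, over these events, between its probability and the observed frequency. Then apply Fact 4.3.

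Suppose that $P\in\mathcal V_{t-1}$ and that the batch has $O(\log(2(r+1)|\mathcal P|/\xi)/(\varepsilon_0\mu^2))$ records. Except with probability $\xi/(2r+2)$, all frequencies are accurate to within $\mu/3$ and the selection loses at most $\mu/3$. Then $\Delta_{L_t}(P,Q_t)\le\mu$, so $P\in\mathcal V_t$.

The protocol has $r$ messages. It is $\varepsilon_0$-DP because each entry is used once. With probability at least $1-\xi/2$, both $P$ and $Q_r$ lie in $\mathcal V_r$. The theorem now follows from the case $t=r$ of the next claim, applied to the test that the output lies in $\mathrm{Sol}(P)$. ∎

**Claim 7.2.** Consider two experiments in which the records are independent and each is drawn from some member of $\mathcal V_t$. The views of party $t$ in $\Pi^t$ in these experiments are $\approx^{s_t}_{\eta_t}$. This remains true if, in both experiments, party $t$ first overwrites one fixed entry of its input with one fixed value.

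*Proof.* Any two members of $\mathcal V_t$ are within $2\mu$ in $\Delta_{L_t}$. For $t=0$, the views are therefore within statistical distance $2n\mu\le\eta_0$.

Suppose that the claim holds for $t-1$ and fails for $t$, and say that party $t$ is Bob. A hybrid argument gives an index $j$, distributions $H_l\in\mathcal V_t$ for $l\ne j$, two distributions $G_0,G_1\in\mathcal V_t$, and a circuit $D$ of size $s_t$ with the following property. When the other records are drawn from the $H_l$, switching record $j$ from $G_0$ to $G_1$ raises the acceptance probability of $D$ by at least $\eta_t/n$. Consider this protocol.

1. Alice draws $(x_j,v)$ from $G_a$ and sends $v$.
2. If $b=1$, Bob draws each other record $l$ from $H_l$, sets $y_j=v$, and performs the overwrite, if there is one. If $b=0$, he draws the other records from $Q_{t-1}$ and sets $y_j=0^d$.
3. Bob sends Alice her halves of the other records, but not the sampling coins.
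4. They run $\Pi^t$, and Bob applies $D$ to his view in it.

Property (F1) holds with $\sigma=\eta_t/n$. Since $\Delta_{L_t}(G_0,G_1)\le\gamma/(2K)$, Lemma 4.5 gives (F2) with error $5\gamma$.

For (F3), fix Alice's coins in Step 1, so that $x_j$ is a fixed value $u$. The rest of her view is her view in $\Pi^{t-1}$, because she sends message $t$. We pass from $b=1$ to $b=0$ in three steps.

- Undo Bob's overwrite, and replace $y_j$ by Bob's half of a fresh sample from $Q_{t-1}$. This changes at most two of his entries. All records are now drawn from members of $\mathcal V_{t-1}$, and Alice overwrites entry $j$ with $u$.
- Replace every $H_l$ by $Q_{t-1}$. By induction, this costs $\eta_{t-1}$.
- Replace $y_j$ by $0^d$. This changes one of Bob's entries.

Applying privacy to the first and third steps gives (F3) with $M=e^{3\varepsilon}$ and error at most $e^{2\varepsilon}(\eta_{t-1}+3\delta)$.

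The errors in (F2) and (F3) are both at most $5e^{2\varepsilon}\eta_{t-1}=\eta(\sigma,M)$. We have a faint erasure protocol of size $s_t^{O(1)}$ against size $s_{t-1}$, contradicting Corollary 4.10. ∎

## 8 Counting Queries

For $g:\Omega\to[0,1]$, let $\Gamma_\tau(g)$ be the minimum of $\sum_k|c_k|$ over all sums $\sum_kc_kf_k(x)f'_k(y)$ that are within $\tau$ of $g$ pointwise, where $f_k,f'_k$ take values in $\{\pm1\}$. By Grothendieck's inequality, this is the approximate $\gamma_2$ norm up to a constant factor [LS09].

There is a standard DP protocol for $\sum_ig(x_i,y_i)$. For each record, the parties publicly draw $k$ with probability proportional to $|c_k|$, and apply randomized response to $f_k(x_i)$ and $f'_k(y_i)$. The sum of the rescaled products has expected error $\tau n+O(\Gamma_\tau(g)\sqrt n/\varepsilon_0^2)$.

**Theorem 8.1 (Formal version of Theorem 1.6).** There is a universal constant $C$ for which the following holds. Let $\tau\in(0,1)$, let $n,d,e^\varepsilon,1/\tau\le\mathrm{poly}(\kappa)$, and let $\delta$ be negligible. Suppose that $\Gamma_\tau(g_\kappa)\ge(2ne^\varepsilon/\tau)^C$ for all large $\kappa$. If an $(\varepsilon,\delta)$-CDP protocol gives Bob an estimate of $\sum_ig_\kappa(x_i,y_i)$ with expected error at most $\tau n/4$ on every input, then OT exists for all large $\kappa$.

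*Proof.* Write $g=g_\kappa$, and put
$$\nu=\frac2{\Gamma_\tau(g)},\qquad\sigma=\frac\tau{4n},\qquad\eta=\eta(\sigma,e^\varepsilon).$$

**A dual witness.** Consider the compact convex set of functions within $\tau$ of a sum with $\sum_k|c_k|\le1/\nu$. It does not contain $g$. A separating hyperplane gives a signed measure $\Psi$ with $\|\Psi\|_1=1$ such that
$$\Psi(g)>\tau+\frac1\nu\max_{f,f'}\Psi(f\otimes f'),$$
where $f,f'$ range over functions into $[-1,1]$. Hence $\Psi(g)>\tau$, and $|\Psi(f\otimes f')|\le\nu$ for all such $f,f'$.

Let $P$ and $Q$ be the normalized positive and negative parts of $\Psi$. Then $\|\Psi-(P-Q)/2\|_1=|\Psi(1)|\le\nu$, so $P(g)-Q(g)\ge3\tau/2$.

Clip Bob's estimate to $[0,n]$. Its expectations under $P$ and $Q$ differ by at least $\tau n$, so some threshold test has advantage at least $\tau$. By a hybrid argument, we can fix all records except one, record $j$, so that the acceptance probability $\phi(x,y)$ satisfies $P(\phi)-Q(\phi)\ge\tau/n$. It follows that
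$$\Psi(2\phi-1)\ge\tau/n-\nu\ge2\sigma.$$

**A short list.** The witness may be hard to sample, so we replace it by a short list. Let $U(x)$ be Bob's view when record $j$ is $(x,0^d)$. A CDP protocol is private against some super-polynomial size. So Lemma 4.4 gives distributions $W(x)\le e^\varepsilon U(0^d)$ with $W(x)\approx^s_{\eta/4}U(x)$, for some $s=\kappa^{\omega(1)}$.

Draw $v$ from the $y$-marginal of $|\Psi|$. Draw $u_1,\dots,u_k$ independently from $|\Psi|$ conditioned on $y=v$, and let $\chi_l$ be the sign of $\Psi(u_l,v)$. Define
$$Z=\frac1k\sum_l\chi_l\,(2\phi(u_l,v)-1),\qquad Z'=\left\|\frac1k\sum_l\chi_lW(u_l)\right\|_1.$$
We have $\mathrm E[Z]\ge2\sigma$ and $Z\le1$, so $\Pr[Z\ge\sigma]\ge\sigma$.

To bound $Z'$, write $\Pr[W(x)=w]=e^\varepsilon\Pr[U(0^d)=w]\,f_w(x)$, where $f_w(x)\in[0,1]$. For each $w$,
$$\mathrm E\left|\frac1k\sum_l\chi_lf_w(u_l)\right|\le\sum_y\left|\sum_x\Psi(x,y)f_w(x)\right|+k^{-1/2}\le\nu+k^{-1/2}.$$
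Thus $\mathrm E[Z']\le e^\varepsilon(\nu+k^{-1/2})$. This is at most $\sigma\eta/4$ for large enough $C$ and a power of two $k=\mathrm{poly}(\kappa)$. By Markov's inequality, some outcome has both $Z\ge\sigma$ and $Z'\le\eta/2$. We hard-wire that outcome.

**The protocol.** Alice picks $l\in[k]$ uniformly, uses $x_j=u_l$, and sends $(2a-1)\chi_l$. Bob uses $y_j=v$ if $b=1$ and $y_j=0^d$ otherwise. They run the CDP protocol. Bob reads the result of the threshold test as a sign, and outputs $1$ if it equals Alice's message.

The difference in (F1) equals $Z\ge\sigma$. The statistical distance between $(\chi_l,W(u_l))$ and $(-\chi_l,W(u_l))$ is $Z'$, so (F2) holds with error $Z'+2\cdot\eta/4\le\eta$. Privacy gives (F3) with $M=e^\varepsilon$. Lemma 4.9 and Theorem 4.8 complete the proof. ∎

## A Weak Erasure from Faint Erasure and Weak AND (Proof of Lemma 4.9)

### A.1 From Faint Erasure

The receiver listens in only a sparse random subset of many executions. Choose powers of two $k$ and $1/\rho$ with
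$$\frac{2\cdot10^4}{\sigma^2}\le k\le\frac{4\cdot10^4}{\sigma^2},\qquad10^4kM\le\frac1\rho\le2\cdot10^4kM.$$
The parties run the given protocol $m=k/\rho$ times, and the sender always uses $a$. If $b=0$, the receiver uses $b_l=0$ in every execution $l$. If $b=1$, he sets each $b_l=1$ independently with probability $\rho$.

**Correctness.** Hard-wire a number $\theta\in[0,1]$ within $\sigma/4$ of the midpoint of the two probabilities in (F1). The receiver outputs $1$ if $\sum_lb_l(o_l-\theta)>0$. When $b=1$, the mean of this sum has the correct sign and magnitude at least $k\sigma/4$. Its variance is at most $k$. The error is therefore at most $16/(k\sigma^2)<0.001$.

**The receiver's view.** When $b=0$, (F2) bounds the advantage by $m\,\eta(\sigma,M)\le0.0032$.

**The sender's view.** Fix $a$ and write $V=V^S(a,0)$. By (F3) and Lemma 4.4, we may replace $V^S(a,1)$ by a distribution $W\le M\cdot V$. Over all executions this costs $2m\rho\,\eta(\sigma,M)<0.001$.

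The $\chi^2$ divergence of $(1-\rho)V+\rho W$ from $V$ is at most $\rho^2M$, and it bounds the KL divergence. By Pinsker's inequality, the $m$-fold products are within distance $\sqrt{m\rho^2M/2}<0.008$. The total is below $0.01$. ∎

### A.2 From Weak AND

This is a quantitative version of the completeness of AND [Kil91].

For $l=1,\dots,30$, the sender picks a uniform bit $e_l$, and the receiver picks uniform bits $u_{l,0},u_{l,1}$. For each $i\in\{0,1\}$, they run the given protocol on inputs $(i\oplus e_l,\,u_{l,i})$. Call this execution $(l,i)$.

Index $l$ has *type 0* if $u_{l,0}=u_{l,1}=0$. It has *type 1* if exactly one $u_{l,i}$ equals $1$ and execution $(l,i)$ outputs $0$. In the latter case the receiver guesses that $e_l=i$.

The receiver announces the first index $l$ of type $b$, or aborts if there is none. The sender replies with $a\oplus e_l$.

In the *ideal* experiment, the types are computed from the sender's true inputs instead of the outputs. By (A1), it differs from the real experiment with probability at most $60\beta$. In the ideal experiment, $l$ has a type exactly when $u_{l,1-e_l}=0$, and its type is then $u_{l,e_l}$.

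**Correctness.** When $b=1$, the receiver recovers $a$ except with probability $60\beta+(3/4)^{30}<0.001$.

**The receiver's view.** When $b=0$, the announced index depends only on the bits $u$, and the receiver used $0$ in both of its executions. By (A2), at cost $\beta$ we may replace the one in which the sender used $1$ by an execution on $(0,0)$. The bit $e_l$ is then a one-time pad for $a$. So the advantage is at most $2\beta$.

**The sender's view.** In the ideal experiment, condition on all bits $e$ and $u$. By (A3), at total cost $30\beta$ we may replace each execution $(l,e_l)$ by an execution on $(0,0)$. The sender's view now depends on the bits $u_{l,e_l}$ only through the announcement.

Complementing all these bits exchanges the two types. So the resulting view has the same distribution for $b=0$ and for $b=1$. The advantage is at most $2(60+30)\beta<0.01$. ∎

## B Missing Proofs

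### B.1 Proof of Lemma 4.4

Suppose that no such $W$ exists. By the minimax theorem, some convex combination $h$ of circuits of size $s$ satisfies $\mathrm E[h(U)]-\mathrm E[h(W)]>2\eta$ for every distribution $W\le M\cdot V$.

The maximum of $\mathrm E[h(W)]$ is attained on the top $1/M$ fraction of $V$, ordered by $h$. It equals $\theta+M\,\mathrm E[(h(V)-\theta)_+]$ for the corresponding threshold $\theta\in[0,1]$. Therefore
$$\mathrm E[(h(U)-\theta)_+]>M\,\mathrm E[(h(V)-\theta)_+]+2\eta.$$

Let $\widehat h$ be the average of $\lceil(M/\eta)^2\rceil$ circuits drawn independently from $h$. Let $D$ accept when $\widehat h>\theta+t$, where $t$ is uniform in $[0,1]$. On every input, the acceptance probability of $D$ is within $\eta/(2M)$ of $(h-\theta)_+$. Hence
$$\Pr[D(U)=1]>M\Pr[D(V)=1]+\eta.$$
Fixing the random choices gives a circuit of size $\mathrm{poly}(s,M/\eta)$ that contradicts the hypothesis. ∎

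### B.2 Proof of Lemma 4.6

By Hoeffding's inequality and a union bound over $\Omega$, every $\phi\in\mathrm{conv}(\pm\Phi)$ is within $\tau$, pointwise, of an average $\psi$ of $k=O(d/\tau^2)$ members of $\pm\Phi$. There are at most $(2|\Phi|)^k$ such averages.

For each $\psi$, the minimax theorem gives $g_\psi\in\mathcal G$ such that
$$\max_R\,\big[R(\psi)-R(g_\psi)+Q(g_\psi)\big]=\max_R\,\big[R(\psi)-\|R-Q\|_{\mathcal G}\big],$$
where $R$ ranges over the distributions on $\Omega$. Let $\mathcal G'$ consist of the functions $g_\psi$.

Suppose that $P$ satisfies the hypothesis of the lemma. Taking $R=P$ shows that the left side is at least $P(\psi)-\tau$. Consequently, every $\phi\in\mathrm{conv}(\pm\Phi)$ satisfies
$$\min_R\,\big[P(\phi)-R(\phi)+\|R-Q\|_{\mathcal G}\big]\le3\tau.$$
The expression in brackets is linear in $\phi$ and convex in $R$. A second application of the minimax theorem gives a single distribution $R=\widetilde P$ for which the bound holds for all $\phi$. ∎
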